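# The Pass Complexity of Fairness in Streaming Submodular Maximization over a Matroid Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

A summary of a massive dataset often has to satisfy a matroid constraint of rank $k$ and meet a quota for each of $C$ demographic groups. For monotone submodular objectives, El Halabi et al. (2023) gave a two-pass algorithm that meets the quotas up to a factor 2 and stores $O(kC)$ items. They left open whether two passes suffice with memory near-linear in $k$.

We answer this question negatively for efficient algorithms, and we determine how many passes they need. For every violation factor $\alpha$ bounded away from 1, $\Theta(\lceil \log C/\log\alpha\rceil)$ passes are necessary and sufficient. The answer is the same for every memory budget between $k\log C$ and $kC^{1-\Omega(1)}$. The lower bound holds for randomized algorithms that make subexponentially many independence queries, even without an objective function. The matching algorithms are deterministic, run in polynomial time, and give a constant-factor approximation.

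## 1 Introduction

An algorithm that shortlists candidates, recommends content or summarizes a dataset may leave out entire demographic groups. A common remedy is to prescribe how many items of each group the output must contain (Celis et al., 2018). When the data can only be read as a stream, it is important to know what this remedy costs in memory and in passes.

We study this question for *fair matroid monotone submodular maximization* (FMMSM). The ground set $V$ is partitioned into colors $V_1,\dots,V_C$. The task is to maximize a monotone submodular function over the sets $S$ that are independent in a matroid of rank $k$ and satisfy $\ell_c\le |S\cap V_c|\le u_c$ for all $c$. For $\alpha\ge1$, we call $S$ **$\alpha$-fair** if
$$\lfloor \ell_c/\alpha\rfloor\le |S\cap V_c|\le u_c\qquad\text{for every color } c .$$

Under a cardinality constraint, exact fairness and a constant approximation are possible in one pass with $O(k)$ memory (El Halabi et al., 2020). For general matroids, El Halabi et al. (2023) find a 2-fair $1/11.656$-approximation in two passes with $O(kC)$ memory. They also show that one pass and semi-streaming memory, meaning $\tilde O(k)$, do not suffice for 2-fairness. At the end of their Section 3 they leave the two-pass case open. To our knowledge, no multi-pass lower bound for 2-fairness was known, and neither was a semi-streaming algorithm for FMMSM with constant violation.

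### 1.1 Our contribution

Our main result is a lower bound that covers every number of passes and every violation factor.

**Theorem 1.1.** *There is an absolute constant $\kappa>0$ with the following property. Let $p,\ell,C,Q$ be positive integers, let $\alpha\ge 1$ and $k=\ell C$, and suppose that*
$$k\le M\le \kappa\cdot\frac{kC}{\alpha^{2p+1}\,p^{7}\log(2pQ)} .$$
*Consider instances with $\ell_c=u_c=\ell$ for all $c$. No randomized $p$-pass algorithm with memory $M$ and at most $Q$ independence queries distinguishes, with probability $2/3$, between these cases:*

- *(yes) some independent set has exactly $\ell$ elements of every color;*
- *(no) every independent set has fewer than $\ell/\alpha$ elements of some color.*

*This holds for laminar matroids of rank at most $k$, and for streams of at most $kC$ elements that arrive in the same order in every pass.*

Take $\alpha=\ell=2$ and any constant $p$. A polynomial-time algorithm then needs $\Omega(kC/\log k)$ memory to find a 2-fair independent set. So the memory of the known two-pass algorithm is optimal up to a logarithmic factor, and no constant number of additional passes helps.

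We complement the theorem with two algorithms. The first is designed for few passes.

**Theorem 1.2.** *For $p\ge1$ and $k\le M\le kC$, there is a deterministic polynomial-time $p$-pass algorithm for FMMSM with $O(M+pk)$ memory. It outputs an independent $\alpha$-fair set $S$ with $f(S)\ge \mathrm{OPT}/16$, where*
$$\alpha=O\Big(\min\big\{\,p\,(kC/M)^{1/(2p)},\ (kC/M)^{1/p}\,\big\}\Big).$$

For constant $p$, the best violation achievable by an efficient semi-streaming algorithm therefore lies between $\tilde\Omega(C^{1/(2p+1)})$ and $O(C^{1/(2p)})$. In particular, with one extra pass our algorithm beats every efficient $p$-pass algorithm by a polynomial factor.

The second algorithm brings the violation arbitrarily close to 1.

**Theorem 1.3.** *Let $\alpha>1$, $0<\varepsilon<1-1/\alpha$ and $k\le M\le kC$, and put $\lambda=\log\frac{2kC}{\varepsilon M}$. There is a deterministic polynomial-time algorithm for FMMSM with $O(\lambda/\varepsilon^3)$ passes and $O(M+k\lambda/\varepsilon)$ memory. It outputs an independent $\alpha$-fair set $S$ with $f(S)\ge\frac13(1-1/\alpha-\varepsilon)\,\mathrm{OPT}$.*

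For example, $O_\varepsilon(\log C)$ passes and $O_\varepsilon(k\log C)$ memory give a 2-fair $(1/6-\varepsilon)$-approximation. Together, the three theorems determine the pass complexity.

**Corollary 1.4.** *Fix constants $\alpha_0>1$ and $\xi>0$. Let $\alpha\ge\alpha_0$ and $k\log C\le M\le kC^{1-\xi}$. Consider polynomial-time algorithms with $O(M)$ memory that output an independent $\alpha$-fair set.*

1. *$O(\lceil\log C/\log\alpha\rceil)$ passes suffice, with a constant-factor approximation.*
2. *$\Omega(\lceil\log C/\log\alpha\rceil)$ passes are necessary, even for $f\equiv0$, whenever $k/C$ is an integer between $\alpha$ and $\mathrm{poly}(C)$.*

Three questions remain open. First, Theorem 1.1 is an oracle lower bound. It tolerates $2^{C^{\Omega(1)}}$ queries, but it does not cover unlimited queries or explicitly given partition matroids. Second, we do not close the gap between the exponents $2p$ and $2p+1$. Third, for $\alpha=1+\varepsilon$ with small fixed $\varepsilon$, our semi-streaming bounds are $\Omega(\varepsilon^{-1}\log C)$ and $O(\varepsilon^{-3}\log C)$ passes.

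### 1.2 Related work

Later work on FMMSM has concentrated on the offline setting. El Halabi et al. (2024) and Mahabadi et al. (2026) give algorithms whose guarantee for each color holds in expectation. Chekuri et al. (2026) obtain exact fairness with a logarithmic approximation in quasi-polynomial time. They also obtain near-exact fairness with ratio $1/2-\varepsilon$ for constantly many colors.

A nearly maximum common independent set of two matroids can be found in few passes (Quanrud, 2024; Huang and Kobayashi, 2026). Such a set meets most of the total quota, but it may omit some colors entirely. The one-pass lower bound of El Halabi et al. (2023) rests on the hardness of $2/3$-approximate matching. The $p$-pass matching bound of Liu et al. (2026) applies to ratios above $1-3^{-p}$, so it does not extend that reduction to two passes.

The closest graph problem is load balancing. Konrad and Rosén (2013) give an $O(\sqrt n)$-approximation in one pass, and Assadi et al. (2023) give a constant approximation in $O(\log n)$ passes. Assadi et al. (2025) prove a one-pass lower bound of $n^{1/4-o(1)}$ and suggest multi-pass lower bounds as a further direction. Our algorithms combine a greedy solution with small reservoirs, as Konrad and Rosén do, and use multiplicative weights, as Assadi et al. (2023) do.

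Hiding random sets from an oracle by concentration is a standard tool in lower bounds for parallel algorithms (Karp et al., 1985; Chakrabarty et al., 2021). Those bounds limit adaptivity, whereas a single pass may contain arbitrarily many rounds of queries. The new part of our construction makes each hidden set cost a full pass.

## 2 Preliminaries

The objective $f:2^V\to\mathbb R_{\ge0}$ is monotone and submodular, satisfies $f(\emptyset)=0$, and is given by a value oracle. For a set $T$ of colors we write $V_T=\bigcup_{c\in T}V_c$. For a vector $z$ we write $z(T)=\sum_{c\in T}z_c$.

**Matroids.** The matroid $\mathcal I$ has rank function $r$. Given a laminar family of sets with nonnegative capacities, the sets that respect all capacities form a *laminar matroid*. We allow real capacities, which act as their integer parts.

The *count vector* of a set $S$ is $(|S\cap V_c|)_c$. We use Rado's theorem and Edmonds' greedy algorithm in the following form (Schrijver, 2003, Chapters 41 and 44).

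**Lemma 2.1.** *For $K\subseteq V$, the polymatroid $\{z\ge0: z(T)\le r(K\cap V_T)\text{ for all }T\}$ is the convex hull of the count vectors of the independent subsets of $K$. Moreover, fix integer caps $b_c\ge 0$ and an order of the colors. Among the independent $S\subseteq K$ that respect the caps, one set maximizes $|S\cap V_P|$ for all prefixes $P$ simultaneously.*

**The FMMSM problem.** We write OPT for the optimal value under exact fairness. Our algorithms assume that a feasible set exists. Consequently
$$\ell(T)\le r(V_T)\le k\qquad\text{for every set $T$ of colors.}\tag{1}$$
We need two known results.

**Lemma 2.2** (El Halabi et al., 2023, Corollary C.4 and Theorem C.5). *Let $\ell'_c\le u_c$ be integers. The points $x$ of the matroid polytope with $\ell'_c\le x(V_c)\le u_c$ for all $c$ form an integral polytope. A maximum-weight independent set within these bounds can be found in polynomial time.*

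**Lemma 2.3.** *Monotone submodular maximization over two matroids admits the following deterministic polynomial-time streaming algorithms. Both use $O(k)$ memory, where $k$ bounds the size of a common independent set.*

1. *A one-pass $1/8$-approximation (Chakrabarti and Kale, 2015; see also Chekuri et al., 2015).*
2. *A $1/(3+\varepsilon)$-approximation in $O(1/\varepsilon)$ passes (Huang et al., 2020).*

**The streaming model.** Memory is the number of stored elements, as in Huang et al. (2022). An element can be stored only when it arrives, and queries and outputs consist of stored elements. The lower bound lets the algorithm keep unlimited additional information. Appendix A proves the same bound when memory is measured in bits and arbitrary sets may be queried.

**Concentration.** Let $X$ be a sum of independent random variables with values in $[0,b]$, let $\mathbb E X\le\mu$, and let $0<\delta\le1$. The Chernoff bound gives
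$$\Pr[X>(1+\delta)\mu]\le e^{-\delta^2\mu/(3b)}.\tag{2}$$
If $\mathbb EX=\mu$, the same bound holds for $\Pr[X<(1-\delta)\mu]$.

## 3 Multi-pass Impossibility Result

In this section we prove Theorem 1.1. The instance hides a chain of color sets $T_0\supseteq T_1\supseteq\dots\supseteq T_p$, each about a $1/\alpha$ fraction of the previous one. Most elements with colors in $T_j$ lie in a set $G_j$ of low rank. The colors in $T_j\setminus T_{j+1}$ meet their quotas with a few *special* elements outside $G_j$.

If only these colors had special elements, an algorithm could store a small sample of the colors in full and read the chain off the sample. We therefore give special elements to all colors. The special elements of $T_{j+1}$ are of little use, but only because they are dependent *as a group*. To observe this, the algorithm must hold many of them at once. To recognize them, it must already know $T_j$. The stream is ordered so that they have just gone by when $T_j$ becomes known.

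### 3.1 The hard instance

Set
$$\delta=\frac1{12p^2},\qquad \theta=\frac1\alpha\Big(1-\frac1{2p}\Big),\qquad \Lambda=\ln\big(100(p+1)^2Q\big),$$
$$t_i=\theta^iC,\qquad t=t_{p+1},\qquad D_0=\frac{\delta^2t}{3(p+1)\Lambda},\qquad D=\lfloor D_0\rfloor .$$
We have $\theta^{2p+1}\ge\alpha^{-(2p+1)}/8$. So if $\kappa$ is small enough, the hypothesis of the theorem gives
$$M\le\frac{\delta^3\theta^{2p+1}kC}{6(p+1)\Lambda}=\frac{\delta\ell tD_0}{2\theta}.$$
Since $M\ge\ell C\ge \ell t/\theta$, it follows that $D_0\ge2/\delta$, and hence $D\ge D_0/2$. Therefore
$$D\ge\frac1\delta,\qquad \frac{\theta M}{D}\le\delta\ell t,\qquad \frac{\delta^3t}{3}\ge\frac{\delta^2t}{3(p+1)D}\ge\Lambda.\tag{3}$$

**The stream.** The ground set consists of segments $E_0,\dots,E_p$. Each segment has $\ell D$ elements of each color, so $|V|=(p+1)kD\le kC$. Every pass presents the segments in the order $E_p,E_{p-1},\dots,E_0$. The stream is fixed, and only the matroid is random.

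**The random sets.** All of the following choices are independent.

- Let $T_0=\{1,\dots,C\}$. For $i=1,\dots,p$, each color of $T_{i-1}$ is kept in $T_i$ with probability $\theta$. Put $T_{p+1}=\emptyset$.
- For each $a\in\{0,\dots,p\}$ and each color $c$, choose $\ell$ elements of $E_a\cap V_c$ uniformly at random. Let $Z_a\subseteq E_a$ be the set of all elements chosen in $E_a$. These are the special elements.

For $0\le a\le i\le p$, define
$$G_i=V_{T_i}\setminus(Z_0\cup\dots\cup Z_i),\qquad H_{a,i}=Z_a\cap V_{T_i},$$
$$g_i=(1+\delta)^{i+1}\ell\, t_{i+1},\qquad h_i=\delta g_i .$$

These sets form a laminar family. The sets $G_i$ form a chain. The sets $H_{a,i}$ form a chain for each $a$, and they are disjoint for different $a$. Finally, $H_{a,i}$ is contained in $G_j$ if $j<a$, and is disjoint from $G_j$ if $j\ge a$.

The capacities satisfy
$$\theta^{i-j}g_j\le\frac{g_i}{1+\delta}\quad(j<i),\qquad\qquad \frac{g_i}{1+\delta}\ge\ell t\quad(0\le i\le p).\tag{4}$$

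**The matroids.** For $0\le j\le p$, let $\mathcal I_j$ consist of the sets $X$ with
$$|X|\le k,\qquad |X\cap G_i|\le g_i\ \ (i\le j),\qquad |X\cap H_{a,i}|\le h_i\ \ (a<i\le j).$$
This matroid depends only on $\omega_j=(T_0,Z_0,\dots,T_j,Z_j)$. The two instances are
$$\mathcal I_{\rm yes}=\mathcal I_p,\qquad \mathcal I_{\rm no}=\{X\in\mathcal I_p:\ |X\cap H_{p,p}|\le h_p\}.$$
Thus $\mathcal I_{\rm no}\subseteq\mathcal I_{\rm yes}\subseteq\mathcal I_j$ for every $j$.

**Lemma 3.1.** *With probability at least $0.99$, $\mathcal I_{\rm yes}$ is a yes-instance and $\mathcal I_{\rm no}$ is a no-instance.*

*Proof.* By (2) and (3), we have $(1-\delta)t_i\le|T_i|\le(1+\delta)t_i$ for all $i\le p$, except with probability $2pe^{-\Lambda}\le0.01$. Assume that these bounds hold.

Let $O=\bigcup_{a=0}^p (Z_a\cap V_{T_a\setminus T_{a+1}})$. It has exactly $\ell$ elements of every color, so $|O|=k$. It is disjoint from $H_{a,i}$ whenever $a<i$. Moreover, $|O\cap G_i|=\ell|T_{i+1}|\le g_i$ for every $i$. Hence $O\in\mathcal I_{\rm yes}$.

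The set $V_{T_p}$ is covered by $G_p,H_{0,p},\dots,H_{p,p}$. Its rank in $\mathcal I_{\rm no}$ is therefore at most
$$\big(1+(p+1)\delta\big)g_p\le(1+\delta)^{2p+2}\,\theta\,\ell t_p\le e^{\frac1{3p}-\frac1{2p}}\,\frac{\ell t_p}\alpha\le e^{-2\delta}\,\frac{\ell t_p}\alpha<\frac\ell\alpha|T_p| .$$
So every set in $\mathcal I_{\rm no}$ has fewer than $\ell/\alpha$ elements of some color in $T_p$. ∎

### 3.2 Later constraints are invisible

Suppose that an algorithm knows $\omega_j$. The next lemma shows that a query reveals nothing more unless it contains many elements of $H_{j,j}$.

**Lemma 3.2.** *Fix $j$ and $\omega_j$. Let $X\in\mathcal I_j$ be a fixed set with $|X\cap H_{j,j}|\le h_j$. Then $\Pr[X\notin\mathcal I_{\rm no}\mid\omega_j]\le 1/(100Q)$.*

*Proof.* If $j=p$, then $X\in\mathcal I_{\rm no}$ by definition. Let $j<p$. At most $(p+1)^2$ constraints of $\mathcal I_{\rm no}$ are missing from $\mathcal I_j$, and each has an index $i>j$. It suffices to show that each is violated with probability at most $e^{-\Lambda}$.

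In each case we write the size of the intersection as a sum over the colors of $T_j$. The terms are independent, and each of these colors belongs to $T_i$ with probability $\theta^{i-j}$.

*The set $G_i$.* We have $X\cap G_i\subseteq (X\cap G_j)\cap V_{T_i}$. So the mean is at most $\theta^{i-j}g_j\le g_i/(1+\delta)$. A color contributes at most $(p+1)\ell D$. Apply (2) with $\mu=g_i/(1+\delta)\ge\ell t$. The probability of exceeding $g_i$ is at most
$$\exp\Big(-\frac{\delta^2t}{3(p+1)D}\Big)\le e^{-\Lambda}.$$

*The set $H_{a,i}$ with $a\le j$.* We have $X\cap H_{a,i}=(X\cap H_{a,j})\cap V_{T_i}$. Also $|X\cap H_{a,j}|\le h_j$. For $a<j$ this follows from $X\in\mathcal I_j$, and for $a=j$ it is the hypothesis. So the mean is at most $\theta^{i-j}h_j$.

*The set $H_{a,i}$ with $a>j$.* Here $H_{a,i}\subseteq G_j$. Each of the at most $g_j$ elements of $X\cap G_j$ lies in $H_{a,i}$ with probability at most $\theta^{i-j}/D\le\delta\theta^{i-j}$. So the mean is again at most $\theta^{i-j}h_j$.

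In the last two cases a color contributes at most $\ell$. By (4), we may apply (2) with $\mu=h_i/(1+\delta)\ge\delta\ell t$. The probability of exceeding $h_i$ is at most $e^{-\delta^3t/3}\le e^{-\Lambda}$. ∎

A memory that was filled without knowledge of $(T_j,Z_j)$ is unlikely to contain that many elements of $H_{j,j}$.

**Lemma 3.3.** *Fix $j$ and $\omega_{j-1}$, where $\omega_{-1}$ is empty. For every fixed set $K$ with $|K|\le M$,*
$$\Pr\big[\,|K\cap H_{j,j}|>h_j\ \big|\ \omega_{j-1}\big]\le e^{-\Lambda}.$$

*Proof.* For $j\ge1$, an element lies in $H_{j,j}$ with probability at most $\theta/D$. By (3) and (4), the mean is at most $\theta M/D\le\delta\ell t\le h_j/(1+\delta)$. For $j=0$, the mean is at most $M/D\le\delta\ell t_p\le\delta\ell t_1=h_0/(1+\delta)$.

The colors contribute independently, and each contributes at most $\ell$. Hence (2) gives the bound $e^{-\delta^3t/3}\le e^{-\Lambda}$. ∎

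### 3.3 Each pass reveals one set

*Proof of Theorem 1.1.* Suppose that such an algorithm exists. We stop it whenever it is about to exceed its bounds, so that the bounds hold for arbitrary oracle answers.

Divide the execution into epochs $0,\dots,p$. Epoch 0 begins at the start. For $j\ge1$, epoch $j$ begins just before segment $E_{j-1}$ in pass $j$. Each epoch ends when the next begins, and epoch $p$ lasts until the output.

*No element of $E_j$ arrives during epoch $j$.* Indeed:

- epoch 0 reads $E_p,\dots,E_1$;
- for $0<j<p$, epoch $j$ reads $E_{j-1},\dots,E_0$ and then $E_p,\dots,E_{j+1}$;
- epoch $p$ reads $E_{p-1},\dots,E_0$.

Consider the *hybrid run*, in which the queries of epoch $j$ are answered according to $\mathcal I_j$. Fix the algorithm's random bits. Everything in the hybrid run up to the end of epoch $j$ is then determined by $\omega_j$.

Let $K_j$ be the set of elements stored when epoch $j$ of the hybrid run begins. It is determined by $\omega_{j-1}$. By Lemma 3.3, except with probability $(p+1)e^{-\Lambda}\le 0.01$, we have $|K_j\cap H_{j,j}|\le h_j$ for every $j$. Every query $X$ of epoch $j$ satisfies
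$$X\cap E_j\subseteq K_j.\tag{5}$$
Since $H_{j,j}\subseteq E_j$, every such query then has $|X\cap H_{j,j}|\le h_j$.

Call a query $X$ of epoch $j$ *revealing* if $X\in\mathcal I_j\setminus\mathcal I_{\rm no}$ and $|X\cap H_{j,j}|\le h_j$. Fix $s\le Q$. Whether the $s$-th query is made in epoch $j$, and if so which set it asks, is determined by $\omega_j$. By Lemma 3.2, this query is revealing with probability at most $1/(100Q)$. So, except with probability $0.01$, no query is revealing.

Outside these two exceptional events, consider any query $X$ of epoch $j$. If $X\in\mathcal I_j$, then $X\in\mathcal I_{\rm no}\subseteq\mathcal I_{\rm yes}$. If $X\notin\mathcal I_j$, then $X$ belongs to neither matroid. Both true oracles therefore agree with every answer of the hybrid run. By induction on the queries, the runs on $\mathcal I_{\rm yes}$ and $\mathcal I_{\rm no}$ both coincide with it.

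Hence the probabilities of answering "yes" on $\mathcal I_{\rm yes}$ and on $\mathcal I_{\rm no}$ differ by at most $0.02$. By Lemma 3.1 and correctness, they differ by at least $1/3-0.02$. This is a contradiction. ∎

## 4 Streaming Algorithms

Our algorithms collect elements for fairness and elements for value separately, and combine them after the last pass. The routines for fairness ignore the colors with $\ell_c=0$. By (1), at most $k$ colors remain.

### 4.1 Certificates and reservoirs

For $\gamma\ge1$, call $K\subseteq V$ a **$\gamma$-certificate** if $r(K\cap V_T)\ge\ell(T)/\gamma$ for every set $T$ of colors.

El Halabi et al. (2023) and Mahabadi et al. (2026) trade part of a fair set for elements of high value. The following fractional version of that step rounds the quotas only once.

**Lemma 4.1.** *Let $K$ be a $\gamma$-certificate and let $\alpha>\gamma$. Let $Y$ be an independent set with $|Y\cap V_c|\le u_c$ for all $c$. In polynomial time we can find an independent $\alpha$-fair set $S\subseteq K\cup Y$ with $f(S)\ge(1-\gamma/\alpha)f(Y)$.*

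*Proof.* Order $Y$ arbitrarily. For $e\in Y$, let $v_e$ be the marginal value of $e$ with respect to its predecessors. Set $v_e=0$ for $e\notin Y$. Then $v\ge0$ and $v(Y)=f(Y)$. By monotonicity and submodularity, $f(S)\ge f(S\cap Y)\ge v(S)$ for every $S$.

By Lemma 2.1, the matroid polytope contains a point $y$ supported on $K$ with $y(V_c)=\ell_c/\gamma$ for all $c$. The point
$$x=\frac\gamma\alpha\, y+\Big(1-\frac\gamma\alpha\Big)\mathbf 1_Y$$
also lies in the matroid polytope. It satisfies $\ell_c/\alpha\le x(V_c)\le u_c$, and its weight is at least $(1-\gamma/\alpha)f(Y)$. Apply Lemma 2.2 to the restriction of $\mathcal I$ to $K\cup Y$, with lower bounds $\lfloor\ell_c/\alpha\rfloor$. ∎

We obtain $Y$ by running an algorithm of Lemma 2.3 in parallel, on $\mathcal I$ and the partition matroid of the upper bounds. Its guarantee holds against OPT, because every feasible set is independent in both matroids. It remains to build a certificate.

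For sets of colors with small total quota, we use a truncated form of the Fair-Reservoir routine of El Halabi et al. (2023). An *$m$-reservoir* for color $c$ is an independent subset of $V_c$, built greedily during one pass, that stops growing at $m$ elements.

**Lemma 4.2.** *If $K$ contains an $m$-reservoir for every color in $T$, then $r(K\cap V_T)\ge\min\{m,\ell(T)\}$.*

*Proof.* If one of these reservoirs is full, the rank is at least $m$. Otherwise each reservoir spans its color, and the rank is $r(V_T)\ge\ell(T)$. ∎

### 4.2 Serving most of the colors

Fix positive integer targets $b_c$. An **$\eta$-routine** receives a set $U$ of colors and uses $O(b(U))$ memory. It returns an independent set $S\subseteq V_U$ with $|S\cap V_c|\le b_c$ for all $c$ and with *deficit* $b(U)-|S|\le\eta\, b(U)$.

**Lemma 4.3.**

1. *Let $\beta\ge1$, and suppose that all nonzero quotas are at least $\beta$. There is a one-pass $(2/\beta)$-routine for the targets $b_c=\lceil\ell_c/\beta\rceil$.*
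2. *For $0<\eta<1$, there is an $O(1/\eta^2)$-pass $\eta$-routine for the targets $b_c=\ell_c$.*

*Proof.* For part 1, accept an element of color $c\in U$ whenever $c$ is below its target and independence is preserved. Let $B$ be the set of colors that end below their targets. Then $S$ spans $V_B$, so $\ell(B)\le|S|\le b(U)$ by (1). Since $b_c\le2\ell_c/\beta$, the deficit is at most $b(B)\le(2/\beta)\,b(U)$.

Part 2 is proved in Appendix B. ∎

To direct the deficit away from colors that have been neglected so far, we run a routine on nested sets of colors. This is similar to the reduction of Crouch and Stubbs (2014) for weighted matching.

**Lemma 4.4.** *Suppose that we have an $\eta$-routine and weights $w_c\ge0$ on $U$. With the same number of passes and $O(b(U))$ memory, we can find an independent set $S\subseteq V_U$ with $|S\cap V_c|\le b_c$ whose losses $z_c=1-|S\cap V_c|/b_c$ satisfy*
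$$\sum_{c\in U}w_cz_c\le2\eta\,w(U).$$

*Proof.* Order $U$ by nonincreasing $w_c/b_c$. For $i=0,\dots,\lceil\log_2b(U)\rceil$, let $P_i$ be the longest prefix with $b(P_i)\le2^i$. Run the routine on all the sets $P_i$ in parallel, and let $K$ be the union of the outputs. The memory is $O(\sum_i2^i)=O(b(U))$.

Every nonempty prefix $P$ lies in some $P_i$ with $b(P_i)\le2b(P)$. The output for $P_i$ has deficit at most $2\eta\, b(P)$ on the colors of $P$. By Lemma 2.1, a single independent set $S\subseteq K$ within the targets therefore satisfies
$$\sum_{c\in P}b_cz_c\le2\eta\,b(P)\qquad\text{for every prefix }P .$$
We find it by weighted matroid intersection, using positive weights that strictly decrease along the order of the colors.

The vector $(w_c/b_c)_c$ is a nonnegative combination of indicator vectors of prefixes. Taking the same combination of the inequalities proves the claim. ∎

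### 4.3 Few passes

*Proof of Theorem 1.2.* Fix an integer $q$ with $1\le q\le p$, and set
$$\beta=\Big\lceil\big(81^p\,kC/M\big)^{\frac1{2(p-q+1)}}\Big\rceil,\qquad\gamma=\frac{4p\beta}q,\qquad\alpha=2\gamma,\qquad W_j=2\cdot9^j\beta^{\,q-1-j}.$$
A color with $\ell_c<\beta$ has $\lfloor\ell_c/\alpha\rfloor=0$, so we may reset its quota to zero. The remaining colors have targets $b_c=\lceil\ell_c/\beta\rceil$.

> **Algorithm 1: Priority-Greedy**
>
> 1. Set $n_c=0$ for every remaining color. A color is *active* while $n_c<q$.
> 2. In pass $j=1,\dots,p$, apply Lemma 4.4 to the active colors. Use the routine of Lemma 4.3(1) and the weights $w_c=(1/C+\ell_c/k)\,\beta^{\,q-1-n_c}$. Call the result $S_j$.
> 3. After pass $j$, an active color is *served* if $|S_j\cap V_c|\ge b_c/2$. Increase $n_c$ by one for each served color.
> 4. During pass $p$, also build an $m$-reservoir for every active color, where $m=\lceil kW_p/\beta\rceil$.
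> 5. Return the union $K$ of $S_1,\dots,S_p$ and the reservoirs.

*Progress.* Let $U_j$ be the set of active colors after $j$ passes. An active color that is not served has loss above $1/2$. By Lemma 4.4, such colors carry at most an $8/\beta$ fraction of the active weight. A served color either becomes inactive or has its weight divided by $\beta$. So each pass multiplies the total active weight by at most $9/\beta$.

This weight starts at most $2\beta^{q-1}=W_0$, so after $j$ passes it is at most $W_j$. Every active color has weight at least $1/C+\ell_c/k$. Hence
$$|U_j|\le CW_j,\qquad \ell(U_j)\le kW_j .$$

*Memory.* The sets $S_j$ occupy $O(pk)$ memory. The reservoirs occupy at most
$$|U_{p-1}|\,m\le k+\frac{kC\,W_{p-1}W_p}\beta\le k+\frac{81^p\,kC}{\beta^{2(p-q+1)}}\le2M .$$

*The set $K$ is a $\gamma$-certificate.* Let $T$ be a set of colors, and suppose first that $\ell(T\setminus U_p)\ge\ell(T)/2$. Each color of $T\setminus U_p$ with a positive quota was served $q$ times. Since every $S_j$ is independent,
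$$r(K\cap V_T)\ge\frac1p\sum_{j=1}^p|S_j\cap V_T|\ge\frac qp\cdot\frac{\ell(T\setminus U_p)}{2\beta}\ge\frac{\ell(T)}\gamma .$$
Otherwise $T'=T\cap U_p$ has $\ell(T')>\ell(T)/2$. All its colors have reservoirs, and $m\ge\ell(U_p)/\beta\ge\ell(T')/\beta$. Lemma 4.2 gives $r(K\cap V_T)\ge\ell(T')/\beta\ge\ell(T)/\gamma$.

Lemmas 4.1 and 2.3(1) now yield an independent $\alpha$-fair set of value at least $\mathrm{OPT}/16$. The choice $q=1$ gives $\alpha=O(p(kC/M)^{1/(2p)})$. The choice $q=\lceil p/2\rceil$ has $2(p-q+1)\ge p$, and gives $\alpha=O((kC/M)^{1/p})$. We use the better of the two. ∎

### 4.4 Violation close to one

*Proof of Theorem 1.3.* Set $\eta=\varepsilon/20$, $m=\lceil M/C\rceil$ and $R=\lceil\eta^{-1}\log_2(k/(\eta m))\rceil$. Note that $R=O(\lambda/\varepsilon)$.

> **Algorithm 2: Priority-Auction**
>
> 1. In one pass, build an $m$-reservoir for every color. Set $L_c=0$ for every color.
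> 2. For $j=1,\dots,R$, apply Lemma 4.4 to all colors. Use the routine of Lemma 4.3(2) and the weights $w_c=\ell_c2^{L_c}$. Call the result $S_j$, and add its loss $z_c$ to $L_c$.
> 3. Return the union $K$ of $S_1,\dots,S_R$ and the reservoirs.

The algorithm uses $O(R/\eta^2)$ passes and $O(M+kR)$ memory, as claimed.

Since $2^z\le1+z$ on $[0,1]$, each round multiplies the total weight by at most $1+2\eta\le2^{3\eta}$. At the end, $\sum_c\ell_c2^{L_c}\le k\,2^{3\eta R}$. Therefore the set $B=\{c:L_c>4\eta R\}$ satisfies
$$\ell(B)\le k\,2^{-\eta R}\le\eta m .$$

Let $T$ be a set of colors. If $\ell(T)\le m$, Lemma 4.2 gives $r(K\cap V_T)\ge\ell(T)$. Otherwise $\ell(T\setminus B)\ge(1-\eta)\ell(T)$, and so
$$r(K\cap V_T)\ge\frac1R\sum_{j=1}^R|S_j\cap V_T|=\sum_{c\in T}\Big(1-\frac{L_c}R\Big)\ell_c\ge(1-4\eta)\,\ell(T\setminus B)\ge(1-5\eta)\,\ell(T).$$

Thus $K$ is a $\gamma$-certificate for $\gamma=1/(1-\varepsilon/4)\le1+\varepsilon/3$. In particular, $\gamma/\alpha\le 1/\alpha+\varepsilon/3<1$. Lemmas 4.1 and 2.3(2) give an independent $\alpha$-fair set of value at least
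$$\Big(1-\frac1\alpha-\frac\varepsilon3\Big)\frac{\mathrm{OPT}}{3+\varepsilon}\ge\Big(1-\frac1\alpha-\varepsilon\Big)\frac{\mathrm{OPT}}3 .\qquad∎$$

### 4.5 The pass complexity

*Proof of Corollary 1.4.* For the upper bound, let $A\ge2$ be a constant such that Theorem 1.2 gives violation at most $A\,C^{1/p}$. If $\alpha\ge A^2$, use that theorem with $p=\lceil2\log C/\log\alpha\rceil$. If $\alpha<A^2$, use Theorem 1.3 with violation $\alpha_0$ and $\varepsilon=(1-1/\alpha_0)/2$. In both cases the memory is $O(M+k\log C)=O(M)$.

For the lower bound, let $\ell=k/C$ and $\alpha'=\ell/\lfloor\ell/\alpha\rfloor\le2\alpha$. Run the given $p$-pass algorithm within its resource bounds. Answer "yes" if its output is independent and has at least $\ell/\alpha'$ elements of every color, and "no" otherwise. This takes one more query and solves the problem of Theorem 1.1 for $\alpha'$.

The streams have at most $kC$ elements, so $Q=\mathrm{poly}(C)$. Theorem 1.1 now forces
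$$(2\alpha)^{2p+1}p^7\log(2pQ)=\Omega(C^\xi).$$
Taking logarithms gives $p=\Omega(\log C/\log\alpha)$. Also $p\ge1$. ∎

## Appendix A: Memory Measured in Bits

We now drop the requirement that queries consist of stored elements. The matroid is defined on a known universe of identifiers, and the stream is a subset of this universe. The algorithm may query any set of identifiers. It keeps at most $M$ bits between arrivals, and it has free access to its random bits and its position in the stream.

**Theorem A.1.** *Theorem 1.1 holds in this model, with identifiers of $O(\log(2kQ))$ bits.*

The proof uses a form of presampling (Unruh, 2007).

*Proof.* Let $n=|V|$ and $R=100(p+1)n$. Put $J=RQk$, and let $\tau$ be the least integer with $2^\tau\ge500(p+1)(Q+1)J$.

Give each $e\in V$ an independent, uniformly random tag $N_e\in\{0,1\}^\tau$. The universe is $V\times\{0,1\}^\tau$. The pair $(e,N_e)$ appears in the stream and behaves as $e$. All other pairs are loops. We may assume that every query has size at most $k$, since larger sets are dependent.

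Define the hybrid run as in Section 3.3, and fix the algorithm's random bits. A query with a wrong tag is dependent in all our matroids. For the other queries, the proof in Section 3.3 used the memory bound only through (5). So it suffices to construct, for each $j$, a set $K_j$ that is independent of $(T_j,Z_j)$ given $\omega_{j-1}$, and that with high probability has size at most $M$ and satisfies (5).

Draw $R$ independent copies of $(T_j,Z_j)$ from their distribution given $\omega_{j-1}$. For each copy, simulate epoch $j$ from the actual state at the start of that epoch, answering with the corresponding matroid $\mathcal I_j$. Say that a run *names* $e\in E_j$ if one of its queries contains $(e,N_e)$. Let $K_j$ be the set of elements named in these $R$ runs. By construction, it has the required independence.

*The set $K_j$ satisfies (5).* Given the tags and $\omega_{j-1}$, the real epoch and the $R$ simulated epochs are exchangeable. So a given element is named in the real epoch alone with probability at most $1/(R+1)$. By a union bound, (5) fails with probability at most $1/(100(p+1))$.

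*The set $K_j$ is small.* Fix $\omega_{j-1}$, the $R$ copies and all tags outside $E_j$. Including the count of queries made so far, there are at most $2^{M+1}(Q+1)$ possible starting states. Fix one of them.

Since $E_j$ does not arrive in epoch $j$, the $R$ runs access its tags only through at most $J$ tests of the form "is $N_e=x$?". Given the earlier tests, a test on an element that is not yet named succeeds with probability at most $1/(2^\tau-J)$. So the runs name $M$ or more elements with probability at most
$$\Big(\frac{J}{2^\tau-J}\Big)^M\le\big(400(p+1)(Q+1)\big)^{-M}.$$
A union bound over the starting states gives $\Pr[|K_j|>M]\le1/(100(p+1))$.

Summed over $j$, the new failure events have probability at most $0.02$. The two acceptance probabilities in Section 3.3 then differ by at most $0.04$, which is still a contradiction. ∎

## Appendix B: Proof of Lemma 4.3(2)

We use an auction in the style of Assadi et al. (2021), Blikstad and Tu (2024), and Huang and Kobayashi (2026). For completeness, we prove the case we need.

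Let $N=\lceil2/\eta\rceil$. We maintain an independent set $S\subseteq V_U$ with $|S\cap V_c|\le\ell_c$. Each $e\in S$ has a price $\pi(e)\in\{1,\dots,N\}$, and each $c\in U$ has a level $a_c\in\{0,\dots,N\}$. Initially $S=\emptyset$ and all levels are zero. Put $\Phi_0=V$, and for $i\ge1$ let $\Phi_i$ be the span of $\{e\in S:\pi(e)\ge i\}$. The invariants are
$$V_c\subseteq\Phi_{a_c},\qquad\qquad \pi(e)\le a_c+1\ \text{ for all } e\in S\cap V_c .\tag{6}$$

A color $c$ is *bidding* if $|S\cap V_c|<\ell_c$ and $a_c<N$. Suppose that an element $e$ of a bidding color $c$ arrives, and write $a=a_c$. If $e\in\Phi_{a+1}$, we ignore it. Otherwise we *accept* it and give it price $a+1$, as follows.

- If $a=0$, then $S+e$ is independent, and we add $e$.
- If $a\ge1$ and $e\in S$, then $e\in\Phi_a\setminus\Phi_{a+1}$ implies $\pi(e)=a$. We only raise its price.
- If $a\ge1$ and $e\notin S$, consider the circuit in $S+e$. Since $e\in\Phi_a\setminus\Phi_{a+1}$, its other elements have price at least $a$, and one of them has price exactly $a$. We replace that element by $e$.

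An acceptance enlarges $\Phi_{a+1}$, raising its rank by one, and leaves every other $\Phi_i$ unchanged. At the end of a pass, we increase $a_c$ for each color that was bidding throughout the pass. Every element of such a color is by then in the next set $\Phi_{a+1}$, so (6) is preserved. We stop before a pass if the bidding colors have total deficit at most $\ell(U)/N$.

*Number of passes.* Consider the potential
$$\Psi=\sum_{i=1}^Nr(\Phi_i)+\sum_{c\in U}\ell_ca_c\le2N\ell(U).$$
Take a color $c$ that is bidding with deficit $x$ at the start of a pass. If it reaches its quota during the pass, at least $x$ of its elements are accepted. Otherwise its level rises, which adds $\ell_c\ge x$ to $\Psi$. So every pass increases $\Psi$ by more than $\ell(U)/N$, and there are at most $2N^2$ passes.

*Final deficit.* Let $A_i=\{c\in U:a_c\ge i\}$, and let $\Delta$ be the total deficit of $A_N$. For $1\le i\le N$, (1) and (6) give
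$$\ell(A_i)\le r(\Phi_i)=|\{e\in S:\pi(e)\ge i\}|\le|S\cap V_{A_{i-1}}|\le\ell(A_{i-1})-\Delta .$$
Summing over $i$ yields $\Delta\le\ell(U)/N$. Every color with a deficit is either bidding or in $A_N$. Hence the total deficit is at most $2\ell(U)/N\le\eta\,\ell(U)$. The routine stores only $S$, the prices and the levels, so its memory is $O(\ell(U))$. ∎
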